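# A short proof of the optimality conditions for viscous Cahn–Hilliard systems with fractional operators and double obstacle potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paper *"Deep quench approximation and optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials"*, P. Colli, G. Gilardi and J. Sprekels obtained first-order necessary optimality conditions for a distributed control problem. The state system is a viscous Cahn–Hilliard system involving spectral powers $A^{2r}$ and $B^{2\sigma}$ of two selfadjoint operators. Their proof passes to the limit in the optimality systems of a family of problems with logarithmic potentials. We derive the same theorem from one energy estimate and one separation argument, without approximating or differentiating the control-to-state operator. We keep the positive viscosity and the hypotheses used for the well-posedness of the state system. We do not need the further assumptions that $B^{2\sigma}$ is the Neumann Laplacian, that $D(A^{2r})\subset L^\infty(\Omega)$, and that the initial datum lies in $D(B^{2\sigma})$. Under the same hypotheses, a variant of the proof shows that the multiplier can be chosen to satisfy a complementarity condition.

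## 1 Introduction

Fix a bounded, connected, smooth open set $\Omega\subset\mathbb R^3$ and a time $T>0$. Put $Q:=\Omega\times(0,T)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H:=L^2(\Omega)$. We consider the phase separation model

$$
\partial_t y+A^{2r}\mu=0,\qquad \tau\partial_t y+B^{2\sigma}y+\partial I_{[-1,1]}(y)+f_2'(y)\ni\mu+u,\qquad y(0)=y_0 .
$$

The unknowns are the order parameter $y$ and the chemical potential $\mu$. The function $u$ is the control, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$. The following hypotheses are in force throughout.

**(H1)** $A$ and $B$ are unbounded, selfadjoint, monotone linear operators in $H$ whose resolvents are compact.

We denote by $0\le\lambda_1\le\lambda_2\le\dots$ the eigenvalues of $A$, and by $\{e_j\}$ a corresponding orthonormal basis of eigenfunctions.

**(H2)** If $\lambda_1=0$, then $\lambda_2>0$, and $e_1$ is a constant function lying in $D(B^\sigma)$.

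**(H3)** The numbers $r$, $\sigma$ and $\tau$ are positive.

**(H4)** $f_2\in C^3(\mathbb R)$, and $f_2'$ has a global Lipschitz constant $L>0$.

**(H5)** $y_0\in D(B^\sigma)$ and $\|y_0\|_{L^\infty(\Omega)}<1$.

Let $V_A^r:=D(A^r)$ and $V:=D(B^\sigma)$ carry their graph norms. A solution to the state system is a pair

$$
\mu\in L^2(0,T;V_A^r),\qquad y\in H^1(0,T;H)\cap L^\infty(0,T;V),
$$

such that $|y|\le1$ a.e. in $Q$, $y(0)=y_0$, and, a.e. in $(0,T)$,

$$
(\partial_t y,v)+(A^r\mu,A^rv)=0\qquad\forall\,v\in V_A^r, \tag{1.1}
$$

$$
(\tau\partial_t y+f_2'(y)-u-\mu,\,y-v)+(B^\sigma y,B^\sigma(y-v))\le0\qquad\forall\,v\in V\text{ with }|v|\le1. \tag{1.2}
$$

The control problem of [7] is the following.

**$(\mathcal{CP}_0)$** Minimize

$$
\mathcal J(y,u):=\frac{\beta_1}2\|y(T)-y_\Omega\|^2+\frac{\beta_2}2\int_Q|y-y_Q|^2+\frac{\beta_3}2\int_Q|u|^2 \tag{1.3}
$$

subject to the state system and to

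$$
u\in\mathcal U_{\rm ad}:=\{u\in H^1(0,T;H):\ |u|\le\rho_1\text{ a.e. in }Q,\ \ \|u\|_{H^1(0,T;H)}\le\rho_2\}.
$$

The data are $\beta_1,\beta_2,\beta_3\ge0$, $\rho_1,\rho_2>0$, $y_\Omega\in H$ and $y_Q\in L^2(Q)$.

The main result of Colli, Gilardi and Sprekels [7, Thm. 5.4] assumes, besides (H1)–(H5), that

$$
B=-\Delta\ \text{ with zero Neumann condition},\quad\sigma=\tfrac12,\quad D(A^{2r})\subset L^\infty(\Omega),\quad y_0\in D(B^{2\sigma}). \tag{1.4}
$$

It associates with each optimal control an adjoint state $\bar q$ and a multiplier $\Lambda$ that satisfy an adjoint equation and a variational inequality. Its proof uses the deep quench method of [4], in which the indicator function is replaced by logarithmic potentials. This requires the strict separation of the approximating states from $\pm1$, which is where (1.4) enters, and the differentiability and adjoint theory of [6]. It also requires adapted control problems, uniform estimates for the states and adjoint states, and a passage to the limit.

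We prove this result under (H1)–(H5) alone, as Theorem 4.1 below. Our starting point is that its statement subjects $\Lambda$ only to the adjoint equation, which expresses $\Lambda$ in terms of $\bar q$. The task is therefore to find a function $\bar q$ that satisfies the variational inequality and belongs to the parabolic energy space. An energy estimate shows that the state depends Lipschitz continuously on the control, measured in the dual norm of that space. It follows that, for each admissible direction, the variational inequality is satisfied by some element of a fixed ball of the energy space. A separation argument then gives one element that serves all directions. The only result on Cahn–Hilliard systems that we quote is the well-posedness theorem of [5], which is already needed to formulate $(\mathcal{CP}_0)$.

We next comment on related work. Obtaining an adjoint state from continuity with respect to a dual norm is an idea of Mignot [14] and Mignot and Puel [15]. An explicit Hahn–Banach version appears in De los Reyes and Meyer [10]. Those arguments concern elliptic inequalities, use directional derivatives of the solution map, and aim at strong stationarity, mainly without control constraints. For the elliptic obstacle problem with control constraints, Wachsmuth [16] derives stationarity conditions without smoothing the inequality. Our separation lemma is a form of the minimax theorem of Kneser [13] and Fan [11]. The way we use it is an elementary instance of the Fermat rule for Lipschitz functions [3, Sect. 2.4].

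Directional differentiability for parabolic obstacle problems is a delicate matter; see Christof [2] for one obstacle and Blomeyer and Christof [1] for two. We do not need it. For the classical Cahn–Hilliard system with double obstacle potential, Hintermüller and Wegner [12] obtained stationarity conditions, including complementarity relations, by regularization. The later treatments of related phase field systems known to us, such as [8, 9], again use the deep quench method.

Section 2 contains the notation and two elementary lemmas, and Section 3 the Lipschitz estimate. The optimality conditions are proved in Section 4. Section 5, which is not needed for that proof, adds a complementarity condition. We identify $H$ with a subspace of $V^*$ as usual, and $\langle\cdot,\cdot\rangle$ denotes the pairing of $V^*$ with $V$.

## 2 Function spaces and auxiliary results

Let $G$ be the closed span in $H$ of those $e_j$ for which $\lambda_j>0$. By (H2), $G=H$ if $\lambda_1>0$, while $G$ consists of the functions with zero mean value if $\lambda_1=0$. On $G$ we define

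$$
A_0^{-2r}v:=\sum_{\lambda_j>0}\lambda_j^{-2r}(v,e_j)\,e_j,\qquad M:=A_0^{-2r}+\tau I .
$$

The operator $M$ is bounded and selfadjoint in $G$, and $(Mv,v)\ge\tau\|v\|^2$. We use the energy space

$$
\mathcal Y:=L^\infty(0,T;G)\cap L^2(0,T;V),\qquad \|q\|_{\mathcal Y}^2:=\|q\|_{L^\infty(0,T;H)}^2+\int_0^T\|B^\sigma q\|^2\,dt,
$$

and the Hilbert space

$$
\mathcal Z:=\{w\in H^1(0,T;G)\cap L^2(0,T;V):\ w(0)=0\},
$$

which embeds continuously in $\mathcal Y$ and in $C^0([0,T];H)$.

For $R\ge0$, the ball $\mathcal B_R:=\{q\in\mathcal Y:\|q\|_{\mathcal Y}\le R\}$ is convex and bounded in $L^2(0,T;V)$. It is also closed there, because a convergent sequence has a subsequence that converges in $H$ at almost every time.

**Lemma 2.1.** *Suppose that $z\in\mathcal Z$ and $g\in L^2(0,T;V^*)$ satisfy*

$$
(M\partial_tz,z)+\|B^\sigma z\|^2\le L\|z\|^2+\langle g,z\rangle\qquad\text{a.e. in }(0,T). \tag{2.1}
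$$

*Then, with $K_1:=(1+2/\tau)\,e^{2LT/\tau}$,*

$$
\|z\|_{\mathcal Y}\le K_1\sup_{q\in\mathcal B_1}\int_0^T\langle g,q\rangle\,dt .
$$

*Proof.* We may assume that $z\ne0$. The continuous function $t\mapsto\int_0^t\langle g,z\rangle$ attains its maximum $m\ge0$ at some $t_*\in[0,T]$. Put

$$
E(t):=\frac\tau2\|z(t)\|^2+\int_0^t\|B^\sigma z\|^2 .
$$

Since $\int_0^t(M\partial_tz,z)=\frac12(Mz(t),z(t))\ge\frac\tau2\|z(t)\|^2$, integration of (2.1) gives $E(t)\le m+\frac{2L}\tau\int_0^tE$. By Gronwall's lemma, $E\le m\,e^{2LT/\tau}$, and hence $\|z\|_{\mathcal Y}^2\le K_1m$.

Let $q$ equal $z/\|z\|_{\mathcal Y}$ on $(0,t_*)$ and zero elsewhere. Then $q\in\mathcal B_1$, and

$$
\int_0^T\langle g,q\rangle\,dt=\frac m{\|z\|_{\mathcal Y}}\ge\frac{\|z\|_{\mathcal Y}}{K_1}.\qquad\square
$$

The second lemma is the classical minimax principle mentioned in the introduction. We include its standard proof.

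**Lemma 2.2.** *Let $\mathcal C$ be a nonempty, bounded, closed and convex subset of a Hilbert space, and let $\mathcal F$ be a convex set of continuous affine functions on that space. If $\sup_{\mathcal C}F\ge0$ for each $F\in\mathcal F$, then there is some $\bar q\in\mathcal C$ such that $F(\bar q)\ge0$ for all $F\in\mathcal F$.*

*Proof.* The sets $\{q\in\mathcal C:F(q)\ge0\}$ are weakly compact, so it suffices to show that any finitely many of them intersect. Suppose that this fails for $F_1,\dots,F_n$. Then the compact convex set $\{(F_1(q),\dots,F_n(q)):q\in\mathcal C\}$ is disjoint from $[0,\infty)^n$. Strict separation in $\mathbb R^n$ gives some $\theta\ne0$ with

$$
\max_{q\in\mathcal C}\sum_{i=1}^n\theta_iF_i(q)<\inf_{x\in[0,\infty)^n}\theta\cdot x .
$$

As the infimum is finite, all $\theta_i$ are nonnegative and the infimum is zero. After normalizing $\sum_i\theta_i=1$, we have found an element $\sum_i\theta_iF_i$ of $\mathcal F$ whose supremum over $\mathcal C$ is negative. This is a contradiction. $\square$

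## 3 A Lipschitz estimate for the state system

We quote from [5, Thm. 2.6] the following fact: *under (H1)–(H5), the state system has a solution $(\mu,y)$ for every $u\in H^1(0,T;H)$, and the component $y$ is unique.* We write $\mathcal S_0(u):=y$. Since $y$ is continuous with values in $H$, the bound $|y(t)|\le1$ holds a.e. in $\Omega$ for every $t\in[0,T]$.

We first eliminate $\mu$. The choice $v=e_j$ in (1.1) gives

$$
(\partial_ty,e_j)=-\lambda_j^{2r}(\mu,e_j)\qquad\text{for all }j.
$$

Thus $\partial_ty$ takes its values in $G$, and $(\mu,v)=-(A_0^{-2r}\partial_ty,v)$ for all $v\in G$. In particular, for a.e. $t$,

$$
y(t)\in\mathcal K:=\{v\in V:\ |v|\le1\text{ a.e. in }\Omega,\ \ v-y_0\in G\}.
$$

Differences of elements of $\mathcal K$ lie in $G$. Therefore (1.2) implies that, a.e. in $(0,T)$,

$$
(M\partial_ty+f_2'(y)-u,\,y-v)+(B^\sigma y,B^\sigma(y-v))\le0\qquad\forall\,v\in\mathcal K. \tag{3.1}
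$$

Since $V$ is separable, the exceptional set of times can be taken independent of $v$.

The next result is the usual continuous dependence estimate (cf. [5, Thm. 2.6]), with a weaker norm for the controls.

**Proposition 3.1.** *Assume (H1)–(H5), and let $u_1,u_2\in H^1(0,T;H)$. Then $\mathcal S_0(u_1)-\mathcal S_0(u_2)\in\mathcal Z$, and*

$$
\|\mathcal S_0(u_1)-\mathcal S_0(u_2)\|_{\mathcal Y}\le K_1\sup_{q\in\mathcal B_1}\int_Q(u_1-u_2)\,q . \tag{3.2}
$$

*Proof.* Let $y_i:=\mathcal S_0(u_i)$. Both states start from $y_0$ and have time derivatives in $L^2(0,T;G)$, so $z:=y_1-y_2\in\mathcal Z$. Take $v=y_2(t)$ in (3.1) for $y_1$, take $v=y_1(t)$ in (3.1) for $y_2$, and add. This gives

$$
(M\partial_tz,z)+\|B^\sigma z\|^2\le-(f_2'(y_1)-f_2'(y_2),z)+(u_1-u_2,z).
$$

By (H4), inequality (2.1) holds with $g=u_1-u_2$, and Lemma 2.1 applies. $\square$

## 4 Adjoint state and first-order optimality conditions

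Let $\bar u\in\mathcal U_{\rm ad}$ be optimal for $(\mathcal{CP}_0)$, and put $\bar y:=\mathcal S_0(\bar u)$. We construct $\bar q$ and $\Lambda$ in three steps.

**Step 1: A single direction.** Denote by $\mathcal J_0(y)$ the sum of the first two terms in (1.3). Let $y_1,y_2\in C^0([0,T];H)$ satisfy $|y_i|\le1$ and $y_1-y_2\in\mathcal Z$. The identity $\frac12(a-c)^2-\frac12(b-c)^2=(\frac{a+b}2-c)(a-b)$ and the Cauchy–Schwarz inequality give

$$
\mathcal J_0(y_1)-\mathcal J_0(y_2)\le K_2\|y_1-y_2\|_{\mathcal Y}, \tag{4.1}
$$

where

$$
K_2:=\beta_1\big(|\Omega|^{1/2}+\|y_\Omega\|\big)+\beta_2T^{1/2}\big(|Q|^{1/2}+\|y_Q\|_{L^2(Q)}\big).
$$

Set $R:=K_1K_2$. Let $v\in\mathcal U_{\rm ad}$ and $h:=v-\bar u$. For $s\in(0,1]$, the control $\bar u+sh$ is admissible because $\mathcal U_{\rm ad}$ is convex. Optimality, (4.1) and (3.2) yield

$$
0\le\mathcal J(\mathcal S_0(\bar u+sh),\bar u+sh)-\mathcal J(\bar y,\bar u)
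\le s\sup_{q\in\mathcal B_R}\int_Qq\,h+s\beta_3\int_Q\bar u\,h+\frac{s^2\beta_3}2\int_Qh^2 .
$$

We divide by $s$ and let $s\searrow0$. The result is

$$
\sup_{q\in\mathcal B_R}F_v(q)\ge0,\qquad\text{where}\quad F_v(q):=\int_Q(q+\beta_3\bar u)(v-\bar u). \tag{4.2}
$$

**Step 2: All directions at once.** Each $F_v$ is continuous and affine on $L^2(0,T;V)$. The family $\{F_v:v\in\mathcal U_{\rm ad}\}$ is convex, since $v\mapsto F_v$ is affine. By (4.2) and Lemma 2.2, there is some $\bar q\in\mathcal B_R$ such that

$$
\int_Q(\bar q+\beta_3\bar u)(v-\bar u)\ge0\qquad\forall\,v\in\mathcal U_{\rm ad}. \tag{4.3}
$$

**Step 3: The multiplier.** We define a linear functional $\Lambda$ on $\mathcal Z$ by the adjoint equation

$$
\begin{aligned}
\langle\Lambda,w\rangle_{\mathcal Z}={}&-\int_0^T\big(\partial_tw,(A_0^{-2r}+\tau I)\bar q\big)\,dt+\beta_1\big(\bar y(T)-y_\Omega,w(T)\big)\\
&-\int_0^T(B^\sigma\bar q,B^\sigma w)\,dt+\int_Q\big(\beta_2(\bar y-y_Q)-f_2''(\bar y)\,\bar q\big)\,w\qquad\forall\,w\in\mathcal Z .
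\end{aligned} \tag{4.4}
$$

Each of the four terms is bounded by a constant times $\|w\|_{\mathcal Z}$. Indeed, $\bar q\in\mathcal Y$, the operator $M$ is bounded, $f_2''(\bar y)\in L^\infty(Q)$, and $\mathcal Z$ embeds in $C^0([0,T];H)$. Hence $\Lambda\in\mathcal Z^*$.

These three steps prove the following theorem.

**Theorem 4.1.** *Assume (H1)–(H5). Let $\bar u\in\mathcal U_{\rm ad}$ be optimal for $(\mathcal{CP}_0)$, and let $\bar y=\mathcal S_0(\bar u)$. Then there is a pair $(\bar q,\Lambda)$ with the following properties.*

*(i) $\bar q\in L^\infty(0,T;G)\cap L^2(0,T;V)$ with $\|\bar q\|_{\mathcal Y}\le K_1K_2$, and $\Lambda\in\mathcal Z^*$.*

*(ii) The adjoint equation (4.4) holds.*

*(iii) The variational inequality (4.3) holds.*

**Remark 4.2.** Under (1.4), we have $V=H^1(\Omega)$ and $(B^\sigma\bar q,B^\sigma w)=\int_\Omega\nabla\bar q\cdot\nabla w$. The spaces $G$ and $\mathcal Z$ and the relations (4.3) and (4.4) are then exactly those of [7]. Thus Theorem 4.1 contains [7, Thm. 5.4], both for $\lambda_1>0$ and for $\lambda_1=0$. As noted there, if $\beta_3>0$, then (4.3) identifies $\bar u$ with the $L^2(Q)$-projection of $-\bar q/\beta_3$ onto $\mathcal U_{\rm ad}$.

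**Remark 4.3.** The paper [7] also proves convergence results for the deep quench approximation itself. These are neither used nor reproved here, and we do not assert that our $\bar q$ is a limit of deep quench adjoint states.

## 5 A complementarity condition

Like [7, Thm. 5.4], Theorem 4.1 does not say where $\Lambda$ is concentrated; see also [7, Rem. 5.6]. Our two lemmas give such information if the perturbed state is compared with $\bar y+sw$ instead of $\bar y$. Here $w$ ranges over the linear space

$$
\mathcal Z_{\bar y}:=\{w\in\mathcal Z:\ |w|\le c\,(1-|\bar y|)\text{ a.e. in }Q\text{ for some }c>0\}.
$$

This space contains every bounded $w\in\mathcal Z$ that vanishes on $\{|\bar y|>1-\delta\}$ for some $\delta>0$.

**Proposition 5.1.** *Under the assumptions of Theorem 4.1, the pair $(\bar q,\Lambda)$ can be chosen so that (i)–(iii) hold and, in addition,*

$$
\langle\Lambda,w\rangle_{\mathcal Z}=0\qquad\forall\,w\in\mathcal Z_{\bar y}. \tag{5.1}
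$$

*Proof.* For $w\in\mathcal Z$, define $\ell(w)\in\mathbb R$ and $\mathcal Dw\in L^2(0,T;V^*)$ by

$$
\ell(w):=\beta_1(\bar y(T)-y_\Omega,w(T))+\beta_2\int_Q(\bar y-y_Q)\,w,
$$

$$
\langle\mathcal Dw,\phi\rangle:=(M\partial_tw+f_2''(\bar y)w,\phi)+(B^\sigma w,B^\sigma\phi)\qquad\text{for }\phi\in V.
$$

In this notation, (4.4) reads $\langle\Lambda,w\rangle_{\mathcal Z}=\ell(w)-\int_0^T\langle\mathcal Dw,\bar q\rangle\,dt$.

Fix $v\in\mathcal U_{\rm ad}$ and $w\in\mathcal Z_{\bar y}$, and put $h:=v-\bar u$. For all sufficiently small $s>0$, both functions $\bar y\pm sw$ take their values in $\mathcal K$ a.e. in $(0,T)$. Let

$$
y_s:=\mathcal S_0(\bar u+sh),\qquad z:=y_s-\bar y-sw\in\mathcal Z.
$$

We add three instances of (3.1): that for $y_s$ tested by $\bar y+sw$, that for $\bar y$ tested by $y_s$, and that for $\bar y$ tested by $\bar y-sw$. Since $(\bar y-y_s)+sw=-z$, the sum is

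$$
\big(M\partial_t(z+sw)+f_2'(y_s)-f_2'(\bar y)-sh,\,z\big)+\big(B^\sigma(z+sw),B^\sigma z\big)\le0 .
$$

As $\|f_2'(y_s)-f_2'(\bar y+sw)\|\le L\|z\|$, inequality (2.1) holds with

$$
g=s(h-\mathcal Dw)-\omega_s,\qquad \omega_s:=f_2'(\bar y+sw)-f_2'(\bar y)-sf_2''(\bar y)w .
$$

Moreover, $\|\omega_s\|_{L^\infty(Q)}=O(s^2)$, because $f_2\in C^3(\mathbb R)$ and $\bar y,w$ are bounded. From (4.1) and Lemma 2.1 we infer that

$$
\mathcal J_0(y_s)-\mathcal J_0(\bar y+sw)\le s\sup_{q\in\mathcal B_R}\int_0^T\langle h-\mathcal Dw,q\rangle\,dt+O(s^2).
$$

We also have $\mathcal J_0(\bar y+sw)-\mathcal J_0(\bar y)=s\,\ell(w)+O(s^2)$. We insert both relations in $0\le\mathcal J(y_s,\bar u+sh)-\mathcal J(\bar y,\bar u)$, divide by $s$, and let $s\searrow0$. This gives

$$
\sup_{q\in\mathcal B_R}F_{v,w}(q)\ge0,\qquad\text{where}\quad F_{v,w}(q):=F_v(q)+\ell(w)-\int_0^T\langle\mathcal Dw,q\rangle\,dt .
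$$

The functions $F_{v,w}$ are continuous and affine on $L^2(0,T;V)$, and they depend affinely on $(v,w)$ in the convex set $\mathcal U_{\rm ad}\times\mathcal Z_{\bar y}$. By Lemma 2.2, all of them are nonnegative at some $\bar q\in\mathcal B_R$. Define $\Lambda\in\mathcal Z^*$ by (4.4). The choice $w=0$ gives (4.3). The choice $v=\bar u$, with $w$ and $-w$, gives (5.1). $\square$

**Remark 5.2.** Suppose that $V=H^1(\Omega)$ and $\|\bar y\|_{L^\infty(Q)}<1$. Then $\mathcal Z_{\bar y}=\mathcal Z\cap L^\infty(Q)$. This space is dense in $\mathcal Z$, as one sees by truncating and, if $\lambda_1=0$, subtracting the spatial mean value. Hence (5.1) forces $\Lambda=0$, and (4.4) becomes the weak form of the ordinary adjoint problem. In the general case we do not claim a sign condition linking $\Lambda$ and $\bar q$, such as the one discussed in [7, Rem. 5.6].
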